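# The Sample Complexity Barrier Returns under Convexity: Sharp Limits of Debiased Learning for Tail Risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the log-density is homogeneous, debiasing a pilot model estimates Conditional Value at Risk (CVaR) at tail level $\beta$ with a variance polylogarithmic in $1/\beta$. The debiased model is, however, a signed measure, so the usual guarantees of convexity and monotonicity are lost. We show that this defect cannot in general be repaired. Suppose that the log-density is known only up to a relative error $\varepsilon$, with $n^{-1/2}\le\varepsilon\ll1/\log(1/\beta)$. Over a class of homogeneous losses with no smoothness imposed, the best risk estimate that is convex, or monotone, in the loss has error of order $\varepsilon\log(1+1/(\varepsilon\sqrt{n\beta}))$. We find the sharp constant when $n\beta\varepsilon^2\to0$. When $n\beta\varepsilon^2\ge1$, no such estimate beats sample average approximation by more than a constant factor. For convex losses, log-concave densities, an elliptical pilot and $\varepsilon\le\min\{n^{-1/4},(n\beta)^{-1/2}\}$, the optimal monotone error in dimension $d$ is $n^{-1/2}+\varepsilon n^{-2/(d-1)}$, up to logarithms.

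**Keywords:** Conditional Value at Risk; Debiased Learning; Minimax Lower Bounds; Coherent Risk Measures; Estimate-then-Optimise

## 1. Problem Introduction

This work asks whether the gains from debiasing a tail risk can be had without giving up convexity. The CVaR of a loss $\ell(\boldsymbol X)$ under a distribution $P$ is (Rockafellar & Uryasev (2000))

$$C_\beta(\ell,P)=\inf_{u\in\mathbb R}\left[u+\beta^{-1}E_P(\ell(\boldsymbol X)-u)^+\right].\tag{1}$$

It is monotone and convex in $\ell$. The first property ensures that a dominated position is never preferred, and the second makes risk minimisation tractable (see Artzner *et al.* (1999)). Both survive when $P$ is replaced by the empirical distribution, as in sample average approximation (SAA), or by any fitted probability model. They also survive posterior averaging and maximisation over a data-driven ambiguity set.

SAA has error of order $(n\beta)^{-1/2}$. The paper *Overcoming the Sample Complexity Barrier in Risk Analytics with Debiased Learning* (henceforth OSC) avoids this by correcting a pilot model whose log-density is homogeneous. If the pilot error is $n^{-c}$ with $c>1/4$, its Theorem 3.2 reports a root-$n$ rate with variance smaller than any power of $1/\beta$. The correction is introduced there as a conditional expectation, but it is computed as a linear projection, which need not preserve positivity. Indeed, the corrected model is negative on most of the tail.

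One would like a version with the same accuracy and without this defect. In other problems, targeted learning produces debiased probability models (van der Laan & Rubin (2006)). Under regularity conditions it can do so for many targets at once (Cho *et al.* (2024)), and it can remove the non-convexity of orthogonal losses (van der Laan *et al.* (2024)). We prove that no such version exists here under a pilot-rate hypothesis alone, and we determine what convex and monotone methods can achieve.

The closest impossibility result known to us is that of Bickel & Ritov (2003): a density estimator cannot be both rate-optimal and efficient for all bounded linear functionals. We require no accuracy in density estimation, and our procedures need not arise from any measure. We formalise the pilot as in Balakrishnan *et al.* (2023), whose lower bounds concern unrestricted estimators of a single functional. Our proof adapts the method of two priors (see Tsybakov (2009)). Unusually, the two experiments that it compares may be easy to tell apart. The bound comes from coupling them so that the riskier one has the pointwise smaller, or less dispersed, loss.

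## 2. Model Assumptions and Methodology

Let $d\ge2$ and $L=\log(1/\beta)$. Constants, including those in $\lesssim$ and $\asymp$, depend only on $d$. Homogeneous means positively homogeneous of degree one. We write $Qg=\int g\,dQ$.

The pilot $\hat P$ is fixed and has density $e^{-\hat\varphi}$ on $\mathbb R^d$, where $\hat\varphi$ is continuous, homogeneous and positive off the origin. Put $T=\hat\varphi(\boldsymbol X)$ and $\Phi=\boldsymbol X/\|\boldsymbol X\|_2$. Under $\hat P$ these are independent. The direction $\Phi$ has an atomless law $\nu$. The radius $T$ has density $\gamma(t)=t^{d-1}e^{-t}/(d-1)!$ and survival function $G$.

**Assumption 1.** *The data $\boldsymbol X_1,\dots,\boldsymbol X_n$ are i.i.d. from a member of*

$$\mathcal P_\varepsilon=\Big\{P\text{ with density }e^{-\lambda(\Phi)T}:\ \lambda\text{ measurable},\ |\lambda-1|\le\varepsilon,\ \textstyle\int\lambda^{-d}d\nu=1\Big\}.$$

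*Further, $\beta\le\beta_0$ and $n^{-1/2}\le\varepsilon\le c_0/L$, for sufficiently small constants $\beta_0,c_0>0$.*

Under such a $P$, the direction has $\nu$-density $q=\lambda^{-d}$, and $\lambda(\Phi)T$ has density $\gamma$ given $\Phi$. These laws satisfy the asymptotic homogeneity assumed in OSC, so our lower bounds apply to that larger model. Our upper bounds use exact homogeneity.

We consider homogeneous losses $\ell=T\,b(\Phi)$ with $|b|\le1$, and set

$$\mathcal L_K=\{\ell=Tb(\Phi):\ |b|\le1,\ \nu(b\ge1-1/L)\ge1/K\}.$$

The last condition prevents the risk from hiding in a negligible set of directions.

A *procedure* assigns to each loss an estimate $\hat\rho(\ell)$. It may use the data, $\hat P$, $\varepsilon$, $\beta$ and independent randomisation. It is *monotone*, or *convex*, if $\ell\mapsto\hat\rho(\ell)$ has that property for every realisation. Its error over a model $\mathcal P$ and a loss class $\mathcal L$ is

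$$\inf\Big\{t:\ \sup_{P\in\mathcal P,\ \ell\in\mathcal L}\Pr\nolimits_P\big(|\hat\rho(\ell)-C_\beta(\ell,P)|>t\big)\le\tfrac14\Big\}.$$

Accuracy is thus required for only one loss at a time. Let $\mathcal E_{\rm mon}$ and $\mathcal E_{\rm cvx}$ be the infimum of this error over monotone and over convex procedures, respectively.

**The debiased procedure.** Let $\zeta_g(\phi)=E_{\hat P}[Tg\mid\Phi=\phi]$. In our coordinates, equations (5) and (6) of OSC estimate $Pg$ by

$$Q_{\rm db}\,g=\hat Pg+\frac1{n\,d(d+1)}\sum_{i=1}^nT_i\big(\zeta_g(\Phi_i)-\nu\zeta_g\big).\tag{2}$$

Off the $n$ observed rays, $Q_{\rm db}$ has $\hat P$-density $1-T\bar T/(d(d+1))$, where $\bar T\approx d$ is the mean of the $T_i$. This is negative once $T$ exceeds roughly $d+1$. Define $\hat\rho_{\rm db}(\ell)$ by using $Q_{\rm db}$ in (1), with $u$ restricted to be at least the $(1-4\beta)$-quantile of $\ell$ under $\hat P$. The following is a finite-sample form of the guarantee in OSC.

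**Lemma 2.1.** *Under Assumption 1, for $1\le K\le L^d$, the error of $\hat\rho_{\rm db}$ over $(\mathcal P_\varepsilon,\mathcal L_K)$ is $\lesssim K(Ln^{-1/2}+L^2\varepsilon^2)$.*

**A shifted-sample model.** Put

$$s=n\beta\varepsilon^2,\qquad h=\max\{0,\log(1/s)\},\qquad H=-\log G,\qquad t_h=H^{-1}(h).$$

Move each $\boldsymbol X_i$ outward along its ray to the point $\boldsymbol X_i^*$ of radius $A(T_i)=H^{-1}(H(T_i)+h)$. Define the probability measure

$$\hat Q=\hat P(\,\cdot\cap\{T<t_h\})+\frac{e^{-h}}n\sum_{i=1}^n\delta_{\boldsymbol X_i^*}.\tag{3}$$

For $s\ge1$ this is the empirical distribution. The idea of moving observations into the tail comes from extreme value theory and importance sampling (de Haan & Sinha (1999), Deo & Murthy (2021)).

## 3. Key Results and Implications

Our main result shows that (3) is optimal among all convex procedures and among all monotone ones.

**Theorem 3.1.** *Suppose Assumption 1 holds. Over $(\mathcal P_\varepsilon,\mathcal L_{10})$,*

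$$\mathcal E_{\rm mon}\asymp\mathcal E_{\rm cvx}\asymp\varepsilon\log\Big(1+\frac1{\varepsilon\sqrt{n\beta}}\Big).\tag{4}$$

*If $n\beta\varepsilon^2\to0$ and $\varepsilon L\to0$, then both equal*

$$(1+o(1))\,\varepsilon\log\frac1{n\beta\varepsilon^2}.\tag{5}$$

*The procedure $\ell\mapsto C_\beta(\ell,\hat Q)$, which is both convex and monotone, attains (4) and (5).*

Take $\varepsilon=n^{-c}$ with $1/4<c<1/2$, as in OSC. For fixed small $\beta$ and $n\to\infty$, the debiased procedure has $n\cdot\text{error}^2\lesssim\log^2(1/\beta)$. Every convex or monotone procedure has $n\cdot\text{error}^2\gtrsim1/\beta$. Either requirement therefore forfeits the whole exponential gain in variance.

With fewer data, say $n=\beta^{-\alpha}$ where $0<\alpha(1-2c)<1$, the optimal error is asymptotic to $(1-\alpha(1-2c))\,\varepsilon L$. This is of the same order as the bias of the uncorrected pilot. Table 1 collects the bounds.

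TABLE 1. Errors over $(\mathcal P_\varepsilon,\mathcal L_{10})$

| Method | Model used | Error |
|---|---|---|
| SAA, with $n\beta$ large | probability | $O((n\beta)^{-1/2})$ |
| Plug-in pilot | probability | $O(\varepsilon L)$ |
| Best convex or monotone | probability, (3) | $\Theta(\varepsilon\log(1+s^{-1/2}))$ |
| Debiased | signed, (2) | $O(Ln^{-1/2}+L^2\varepsilon^2)$ |

Theorem 3.1 allows irregular densities and losses. A polynomial gap persists for regular ones if the dimension is large enough. Let $\mathcal P^{\rm lc}_\varepsilon$ be the log-concave members of $\mathcal P_\varepsilon$, and let $\mathcal C$ be the members of $\mathcal L_{L^d}$ that are convex in $\boldsymbol x$. For an elliptical pilot, $\mathcal C$ contains every convex homogeneous loss scaled so that $\max b=1$ (see Section 4.5). This includes linear portfolios and finite linear programming values $\max_{\boldsymbol y\in Y}\boldsymbol y^\intercal\boldsymbol x$.

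**Theorem 3.2.** *Suppose Assumption 1 holds, $\hat\varphi(\boldsymbol x)=\|\Sigma\boldsymbol x\|_2$ for an invertible matrix $\Sigma$, and $\varepsilon\le\min\{n^{-1/4},(n\beta)^{-1/2}\}$. Consider procedures defined on convex losses. Over $(\mathcal P^{\rm lc}_\varepsilon,\mathcal C)$, up to factors that are powers of $\log(n/\beta)$,*

$$\mathcal E_{\rm mon}\asymp n^{-1/2}+\varepsilon n^{-2/(d-1)},$$

$$n^{-1/2}+\varepsilon n^{-4/(d-1)}\lesssim\mathcal E_{\rm cvx}\lesssim n^{-1/2}+\varepsilon n^{-2/(d-1)}.$$

For example, let $\beta=1/n$ and $\varepsilon=n^{-c}$ with $1/4<c<1/2$. Debiasing has error at most $n^{-1/2+o(1)}$ by Lemma 2.1. A monotone procedure can match this if and only if

$$c\ge\frac12-\frac2{d-1}.$$

So the condition $c>1/4$ suffices for estimate-then-optimise with a probability model exactly when $d\le9$. For convex procedures our bounds do not match, but they show that $c>1/4$ is insufficient when $d\ge18$.

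**Decisions and scope:** The lower bounds apply already to choosing between a loss and a sure cost by comparing the cost with $\hat\rho(\ell)$, as the proof shows. In each construction the hard losses belong to one family $\ell(\boldsymbol x,\boldsymbol\theta)$ that is affine in $\boldsymbol\theta$. The bounds thus cover any objective that is convex in $\boldsymbol\theta$, even one designed for that family. The family has more than $n$ decision variables. We make no impossibility claim for a procedure that need only serve one low-dimensional family of losses.

## 4. Proofs

### 4.1. Tail estimates and proof of Lemma 2.1

We have $G(t)=e^{-t}\sum_{k<d}t^k/k!\asymp(1+t)^{d-1}e^{-t}$. The function $H$ is convex, with $H(0)=0$, $0\le H'\le1$ and $H'(t)\to1$. Since $\gamma(u+y)\lesssim(1+y)^{d-1}e^{-y}G(u)$,

$$\int_u^\infty(1+t-u)^3e^{2t/L}\gamma(t)\,dt\lesssim G(u),\qquad0\le u\le2L.\tag{6}$$

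**Lemma 4.1.** *Let $P\in\mathcal P_\varepsilon$ and $\ell\in\mathcal L_K$ with $K\le L^d$. Put $S(y)=P(\ell>y)$ and $\vartheta=(1-\varepsilon)H'(L/4)$, so that $\vartheta\ge1/2$ and $\vartheta\to1$ as $\beta\to0$.*

*(a) For $0\le y\le2L$, we have $\frac12\le S(y)/\hat P(\ell>y)\le2$ and $G(y)/(110K)\le S(y)\le2G(y)$.*

*(b) For $y\ge L/2$ and $x\ge0$, we have $S(y+x)\le e^{-\vartheta x}S(y)$.*

*(c) For $\alpha\in[\beta,4\beta]$, the quantile $v_\alpha$ solving $S(v_\alpha)=\alpha$ lies in $[L/2,3L/2]$, and $C_\alpha(\ell,P)-v_\alpha\le1/\vartheta$.*

*Proof.* For $y\le2L$ we have $y/(1-1/L)\le y+4$, so

$$e^{-4}G(y)/K\le\hat P(\ell>y)\le G(y).$$

On $\{T\le4L\}$, the ratio $dP/d\hat P=e^{-(\lambda-1)T}$ lies between $e^{-4c_0}$ and $e^{4c_0}$. The complement has probability at most $G(3L)\lesssim L^de^{-L}\hat P(\ell>y)$ under both laws. This proves (a).

Given a direction with $b>0$, the loss has hazard rate $(\lambda/b)H'(\lambda y/b)\ge\vartheta$ at $y\ge L/2$. This proves (b). The function $S$ is continuous on $(0,\infty)$, so (c) follows from (a), (b) and $C_\alpha-v_\alpha=\alpha^{-1}\int_{v_\alpha}^\infty S$. ∎

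If a probability measure gives $\{\ell>u_0\}$ mass at least $\beta$, the infimum in (1) can be restricted to $u\ge u_0$. For any two measures $Q,Q'$, signed or not, these restricted infima differ by at most

$$\beta^{-1}\sup_{u\ge u_0}|(Q-Q')(\ell-u)^+|\le\beta^{-1}\int_{u_0}^\infty|Q(\ell>y)-Q'(\ell>y)|\,dy.\tag{7}$$

*Proof of Lemma 2.1.* Let $\hat P(\ell>u_0)=4\beta$. By Lemma 4.1, $P(\ell>u_0)\ge2\beta$ and $G(u_0)\lesssim K\beta$. For $g\ge0$, expanding $dP/d\hat P$ gives

$$Pg=\hat Pg-\int(\lambda-1)\zeta_g\,d\nu+O\big(\varepsilon^2E_{\hat P}[T^2e^{\varepsilon T}g]\big).\tag{8}$$

Since $E_P[T\mid\Phi]=d/\lambda$,

$$E\,Q_{\rm db}g=\hat Pg+\frac1{d+1}\int(\lambda^{-d-1}-1)(\zeta_g-\nu\zeta_g)\,d\nu.$$

Here $\lambda^{-d-1}-1=-(d+1)(\lambda-1)+O(\varepsilon^2)$. Also $\int(\lambda-1)d\nu=O(\varepsilon^2)$, because $\int\lambda^{-d}d\nu=1$.

Take $g=\mathbf 1\{\ell>y\}\le\mathbf 1\{T>y\}$ with $y\ge u_0$. Then $Q_{\rm db}g$ has bias $\lesssim\varepsilon^2E_{\hat P}[T^2e^{\varepsilon T};T>y]$ and standard deviation $\lesssim n^{-1/2}E_{\hat P}[T;T>y]$. By (6), their integrals over $y\ge u_0$ sum to $\lesssim(L^2\varepsilon^2+Ln^{-1/2})G(u_0)$. Now apply (7) and Markov's inequality. ∎

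The plug-in entry of Table 1 follows from (7) and (8) in the same way.

### 4.2. The upper bound in Theorem 3.1

Let $\bar Q=E\hat Q$, a probability measure. Under $\hat P$, the variable $H(T)$ is standard exponential. Hence the shift maps $e^{-h}\hat P$ to the restriction of $\hat P$ to $\{T\ge t_h\}$. It follows that $d\bar Q/d\hat P$ equals $1$ on $\{T<t_h\}$ and $e^{-(\lambda-1)A^{-1}(T)}$ elsewhere. Concavity of $H^{-1}$ gives $0\le A(t)-t\le t_h$. Since $h\le L$,

$$|\log(d\bar Q/dP)|\le x:=\varepsilon t_h\le2c_0.$$

By (1), $C_\beta(\ell,\bar Q)$ lies between $C_{\beta e^x}(\ell,P)$ and $C_{\beta e^{-x}}(\ell,P)$. Evaluating (1) at $u=v_\alpha$ gives $C_{\alpha e^{-x}}-C_\alpha\le(e^x-1)(C_\alpha-v_\alpha)$. Using this with $\alpha=\beta$ and $\alpha=\beta e^x$, Lemma 4.1(c) yields

$$|C_\beta(\ell,\bar Q)-C_\beta(\ell,P)|\le(e^x-1)/\vartheta.$$

Next take $u_0=v_{4\beta}$, and put $\varsigma^2=e^{-h}/(n\beta)=\min\{\varepsilon^2,1/(n\beta)\}$. Then $\bar Q(\ell>u_0)\ge2\beta$, and for $y\ge u_0$,

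$$\operatorname{Var}\hat Q(\ell>y)\le\frac{e^{-h}}n\bar Q(\ell>y)\le8\beta^2\varsigma^2e^{-(y-u_0)/2}.$$

By Chebyshev's inequality, $\hat Q(\ell>u_0)\ge\beta$ with probability at least $1-8\varsigma^2\ge7/8$. For $\hat Q$ and $\bar Q$, the right side of (7) has mean $O(\varsigma)$. By Markov's inequality, the error of the procedure is at most

$$(e^{\varepsilon t_h}-1)/\vartheta+O(\varsigma).$$

If $s\ge1$, then $t_h=0$. Otherwise $t_h\lesssim1+h$. This proves the upper bound in (4). If $s\to0$, then $t_h\sim h\to\infty$ and $\beta\le s\to0$, which gives the upper bound in (5). ∎

### 4.3. A coupling bound for convex and monotone procedures

A *design* consists of the following objects.

- Disjoint sets of directions $B_1,B_1',\dots,B_M,B_M'$ of equal $\nu$-mass.
- Functions $\psi_j,\psi_j'$ with values in $[0,1]$ that vanish outside $B_j,B_j'$ respectively. All $2M$ of them have the same law under $\nu$.
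- A constant $b_0\ge0$, and functions $b_1,\dots,b_M$ with a common law under $\nu$. Each $b_j$ vanishes outside $\{\psi_j=1\}$, and $b_0+|b_j|\le1$.

In a *monotone design* the $b_j$ are nonnegative, and $z$ ranges over $\{0,1\}^M$. In a *convex design* their law is symmetric about zero, and $z$ ranges over $\{-1,0,1\}^M$. For small $a>0$ and $\xi\in\{\pm1\}^M$, define $P_\xi$ and $\ell_z$ by

$$\lambda_\xi^{-d}=1+a\sum_j\xi_j(\psi_j-\psi_j'),\qquad\ell_z=T\Big(b_0+\sum_jz_jb_j(\Phi)\Big).$$

Put $\lambda_\pm=(1\pm a)^{-1/d}$. We use $\kappa=\lambda_--\lambda_+$ as the parameter in place of $a$. Let $\kappa^*$ be its value when $\lambda_-=1+\varepsilon$. Then $P_\xi\in\mathcal P_\varepsilon$ for $\kappa\le\kappa^*$. Moreover $\varepsilon\le\kappa^*\le2\varepsilon$ and $\kappa^*=2\varepsilon+O(\varepsilon^2)$.

For $u\ge0$, define

$$J(t,u)=\int\big[(t(b_0+b_1)-u)^+-(tb_0-u)^+\big]d\nu,\qquad I_\pm(u)=\int_0^\infty J(t,u)e^{(1-\lambda_\pm)t}\gamma(t)\,dt.$$

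In both kinds of design $J\ge0$, by Jensen's inequality in the convex case. Also $J(t,u)=0$ for $t\le u$. Therefore

$$I_-(u)\le e^{-\kappa u}I_+(u).\tag{9}$$

Call $(\xi,z)$ a *heavy instance* if $\xi_j=1$ whenever $z_j\ne0$, and a *light instance* if $\xi_j=-1$ whenever $z_j\ne0$. Let $N$ count the nonzero entries of $z$. For heavy and light instances respectively,

$$P_\xi(\ell_z-u)^+=\Psi_0(u)+NI_\pm(u).\tag{10}$$

Here $\Psi_0(u)=P_\xi(b_0T-u)^+$ does not depend on $\xi$, since the $\nu$-law of $\lambda_\xi$ does not.

**Proposition 4.2.** *There is a constant $c_1\in(0,1]$ for which the following holds under Assumption 1. Let $0<\kappa\le\kappa^*$ and $\tau\ge0$ satisfy*

$$n\kappa^2G(\tau)\le c_1,\qquad D:=\log(G(\tau)/\beta)\ge11,\qquad M\ge\max\{nL^d,1000\kappa^{-2}\}.$$

*Suppose that every $P_\xi$ is in $\mathcal P$, and that $\ell_z\in\mathcal L\cap\mathcal L_{10}$ whenever $N\ge0.4M$. Suppose also that $NI_+(v)\ge w\beta$ for every heavy instance with $N\ge0.4M$, where $v$ is its $(1-\beta)$-quantile. Then every procedure of the same kind as the design has error over $(\mathcal P,\mathcal L)$ at least*

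$$\tfrac12(1-\varepsilon L)\,w\,\kappa\,(D-10).$$

*Proof.* Note that $\tau\le2L$ and $D\le L$.

*Step 1: two experiments.* In both experiments, $\xi$ is uniform and the data are drawn from $P_\xi$. Set $z_j=\omega_j\sigma_j$. In a monotone design $\omega_j=1$, and in a convex design the $\omega_j$ are independent fair signs. The experiments differ only in the labels:

$$\text{heavy: }\ \sigma_j=\mathbf 1\{\xi_j=1\}U_j,\qquad\quad\text{light: }\ \sigma_j=\mathbf 1\{\xi_j=-1\},$$

where the $U_j$ are independent Bernoulli$(e^{-\kappa\tau})$ variables. The count $N$ is binomial, with mean $Me^{-\kappa\tau}/2$ or $M/2$.

Call an instance *typical* if $|\log(N/EN)|\le\kappa$. By Chebyshev's inequality this fails with probability at most $10/(M\kappa^2)\le0.01$. Typical instances have $N\ge0.4M$, since $\kappa(\tau+1)\le6c_0$.

*Step 2: heavy instances are riskier.* Take typical heavy and light instances, with counts $N_\pm$ and CVaRs $C_\pm$. Then $N_-\le e^{\kappa(\tau+2)}N_+$. The quantile $v$ of the heavy instance has $G(v)\le1100\beta<e^8\beta$ by Lemma 4.1. Since $H$ is increasing and 1-Lipschitz, $v-\tau\ge D-8$.

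The point $u=v$ attains the infimum in (1) for the heavy instance and is feasible for the light one. By (9) and (10),

$$C_+-C_-\ge\frac{N_+I_+(v)}\beta\big(1-e^{-\kappa(v-\tau-2)}\big)\ge w\big(1-e^{-\kappa(D-10)}\big)=:\Delta.$$

Hence there is a number $c_*$ such that all typical heavy CVaRs are at least $c_*+\Delta/2$, and all typical light ones are at most $c_*-\Delta/2$.

Suppose a procedure has error less than $\Delta/2$. Then

$$\Pr\nolimits_{\rm heavy}(\hat\rho(\ell_z)>c_*)\ge0.74,\qquad\Pr\nolimits_{\rm light}(\hat\rho(\ell_z)>c_*)\le0.26.\tag{11}$$

*Step 3: given the data, heavy labels are almost dominated by light labels.* The data have the same marginal law in both experiments. The likelihood $\prod_ie^{-\lambda_\xi(\Phi_i)T_i}$ factorises over $j$, so the $\xi_j$ are independent given the data. Let $\pi_j=\Pr(\xi_j=1\mid\text{data})$ and $W_j=\sum_{i:\Phi_i\in B_j}T_i$.

An observation in $B_j$ adds at most $\kappa T_i$ to the log-odds of $\xi_j=1$. One in $B_j'$ adds a nonpositive amount. Thus $\pi_j\le e^{\kappa W_j}(1-\pi_j)$. Given the data, the labels are independent Bernoulli variables, with means $p_j^+=e^{-\kappa\tau}\pi_j$ in the heavy experiment and $p_j^-=1-\pi_j$ in the light one. Consequently

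$$p_j^+\le e^{x_j}p_j^-,\qquad x_j:=\kappa(W_j-\tau)^+.$$

Let $\tilde\sigma_j$ be conditionally independent Bernoulli variables with means $\min\{p_j^+,p_j^-\}$. If $p_j^+>p_j^-$, then $p_j^-<1/2$ and $p_j^+-p_j^-\le x_j$, so

$$\Big(\sqrt{p_j^+}-\sqrt{p_j^-}\Big)^2+\Big(\sqrt{1-p_j^+}-\sqrt{1-p_j^-}\Big)^2\le\frac{x_j^2}4+2x_j^2.$$

Squared Hellinger distance is subadditive over products, and Hellinger distance bounds total variation. So the total variation distance between the law of $(\text{data},\tilde\sigma)$ and the heavy law of $(\text{data},\sigma)$ is at most

$$\tfrac32\,\kappa\Big(\sum_jE\big[((W_j-\tau)^+)^2\big]\Big)^{1/2}.\tag{12}$$

To bound the sum, condition on $\xi$ and put $\mu=n/M\le L^{-d}$. Since $P_\xi(\Phi\in B_j)\le1/M$, the set $B_j$ receives exactly $k$ observations with probability at most $\mu^k$. In that event, $W_j$ is stochastically smaller than a Gamma variable with shape $kd$ and rate $1-\varepsilon$. The latter has density at most $t^{kd-1}e^{-t+t/L}/(kd-1)!$. Using $(kd-1)!\ge(d-1)!\,((k-1)d)!$,

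$$\sum_{k\ge1}\frac{\mu^kt^{kd-1}}{(kd-1)!}\le\frac{\mu\,t^{d-1}}{(d-1)!}\,e^{t/L}.$$

By (6), the sum in (12) is therefore at most

$$n\int_\tau^\infty(t-\tau)^2e^{2t/L}\gamma(t)\,dt\lesssim nG(\tau).$$

For $c_1$ small enough, (12) is at most $0.01$. Writing $\tilde z_j=\omega_j\tilde\sigma_j$, we obtain from (11) that

$$\Pr(\hat\rho(\ell_{\tilde z})>c_*)\ge0.73.\tag{13}$$

*Step 4: the contradiction.* Given the data, use common uniform variables to draw $\tilde\sigma$ together with light labels $\sigma$, so that $\tilde\sigma\le\sigma$. Draw $\omega$ independently, and put $z_j'=\omega_j\sigma_j$.

In a monotone design, $\ell_{\tilde z}\le\ell_{z'}$. For a monotone procedure, (11) then bounds the probability in (13) by $0.26$.

In a convex design, let $z''=2\tilde z-z'$. This flips the signs of $z'$ on $\{j:\sigma_j>\tilde\sigma_j\}$, a set independent of $\omega$. Hence $(\text{data},z')$ and $(\text{data},z'')$ both have the light law. Since $\ell_{\tilde z}=(\ell_{z'}+\ell_{z''})/2$, a convex procedure satisfies

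$$\hat\rho(\ell_{\tilde z})\le\max\{\hat\rho(\ell_{z'}),\hat\rho(\ell_{z''})\}.$$

The probability in (13) is then at most $0.52$.

Both cases contradict (13), so the error is at least $\Delta/2$. To finish, use $1-e^{-x}\ge x(1-x/2)$ with $x=\kappa(D-10)\le2\varepsilon L$. ∎

### 4.4. The lower bound in Theorem 3.1

Choose

$$\kappa=\min\Big\{\kappa^*,\sqrt{c_1e^{-11}/(n\beta)}\Big\},\qquad G(\tau)=\frac{c_1}{n\kappa^2}=\max\Big\{\frac{c_1}{n(\kappa^*)^2},\,e^{11}\beta\Big\}\le1.$$

Take $M$ as large as Proposition 4.2 requires, and partition the sphere into $2M$ sets of equal $\nu$-mass. Let $\psi_j,\psi_j'$ be their indicators, and let $b_0=0$. For the monotone design take $b_j=\psi_j$. For the convex design let $b_j$ equal $1$ on one half of $B_j$ and $-1$ on the other.

If $N\ge0.4M$, then $\ell_z=T$ on directions of mass at least $N/(4M)\ge1/10$, so $\ell_z\in\mathcal L_{10}$. In a heavy instance, $NI_+(v)/\beta$ is the mean excess over $v$ of a Gamma variable with shape $d$ and rate $\lambda_+$. Its hazard rate is at most $1$, so we may take $w=1$. Both minimax errors are thus at least $\frac12(1-\varepsilon L)\kappa(D-10)$.

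If $s$ is below a small constant, then $\kappa=\kappa^*$ and $D=\log(1/s)+O(1)$. This proves the lower bounds in (4) and (5) in that range. Otherwise $\kappa\gtrsim\varepsilon s^{-1/2}\ge\varepsilon\log(1+s^{-1/2})$ and $D-10\ge1$, which completes (4). ∎

### 4.5. Proof of Theorem 3.2

After a volume-preserving linear map, $\hat\varphi$ is a multiple of $\|\boldsymbol x\|_2$ and $\nu$ is uniform. Put $m=d-1$, and extend each profile $b$ homogeneously to $\mathbb R^d$. We use two geometric facts.

First, suppose $b$ is convex and attains its maximum $1$ over the sphere at $\phi^*$. Then $\phi^*$ is its subgradient there, so $b(\phi)\ge\phi^\intercal\phi^*$. Hence $|b|\le1$ on the sphere and $\nu(b\ge1-1/L)\gtrsim L^{-m/2}$. Such losses therefore belong to $\mathcal C$.

Second, $\|\boldsymbol x\|_2(1+f(\boldsymbol x/\|\boldsymbol x\|_2))$ is convex whenever $\|f\|_{C^2}$ is below a small constant. Indeed, at a unit vector its Hessian annihilates the radial direction and is $I+O(\|f\|_{C^2})$ on the tangent space.

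*The term $n^{-1/2}$.* Let $P_\pm$ have $\lambda^{-d}=1\pm a\phi_1$, where $a$ is a small constant times $n^{-1/2}$. Both laws lie in $\mathcal P_\varepsilon^{\rm lc}$. Their squared Hellinger distance is $O(a^2)$, so their $n$-fold products are within $1/4$ in total variation.

Take $\ell=T\Phi_1\in\mathcal C$, and let $v$ be its $(1-\beta)$-quantile under $P_+$. On $\{\ell>v\}$ we have $dP_+/dP_-\ge e^{2a\ell/d}\ge e^{2av/d}$. By Lemma 4.1, $P_+(\ell-v)^+\ge P_+(\ell>v+1)\gtrsim\beta L^{-d}$. Evaluating (1) at $v$ shows that the two CVaRs differ by $\gtrsim aL^{-d}$. Every procedure therefore has error $\gtrsim L^{-d}n^{-1/2}$.

*The remaining lower bounds.* Let $M=\lceil nL^d\rceil$. Choose $2M$ disjoint spherical caps of common Euclidean radius $r\asymp M^{-1/m}$. Let $\eta$ be a sufficiently small constant times $r^2$. Then

$$L^{-4}n^{-2/m}\lesssim\eta\le1/(2L).$$

If $\varepsilon>\eta$, then $\varepsilon n^{-2/m}\lesssim L^4\varepsilon^2\le L^4n^{-1/2}$, and the preceding bound suffices. So assume $\varepsilon\le\eta$.

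Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1/2]$ and $0$ on $[0.9,\infty)$. If $B_j$ has centre $e_j$, put $\psi_j(\phi)=\chi(\|\phi-e_j\|_2/r)$, and define $\psi_j'$ likewise. For the monotone design take

$$b_0=1-\eta,\qquad b_j(\phi)=\eta\,\chi(2\|\phi-e_j\|_2/r).$$

For the convex design, multiply $b_j$ by $2\phi^\intercal f_j/r$, where $f_j$ is a unit vector orthogonal to $e_j$.

Set $G(\tau)=e^{11}\beta$ and $\kappa=(c_1e^{-11})^{1/2}\varepsilon$. The numerical conditions of Proposition 4.2 hold, because $s\le1$ and $M\kappa^2\gtrsim L^d$. Both $\lambda_\xi$ and the profile of $\ell_z$ are within $O(\eta/r^2)$ of $1$ in $C^2$. Hence every $P_\xi$ is log-concave and every $\ell_z$ is convex. The profiles take values in $[1-1/L,1]$, so $\ell_z\in\mathcal C\cap\mathcal L_{10}$.

It remains to find $w$. Let $v$ be the quantile of a heavy instance, and put $F(b)=E_{\hat P}(bT-v)^+$. Since $J\ge0$ and $\lambda_+\le1$,

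$$I_+(v)\ge\int[F(b_0+b_1)-F(b_0)]\,d\nu.$$

By Lemma 4.1, $G(v)\ge\beta/2$ and $v\in[L/2,3L/2]$. For $b\in[1-2\eta,1]$ we thus have $v\le v/b\le v+4$, and

$$F'(b)=E_{\hat P}[T;T>v/b]\gtrsim\beta,\qquad F''(b)=v^2b^{-3}\gamma(v/b)\gtrsim\beta.$$

In the monotone design $\int b_1d\nu\gtrsim\eta/M$, so we may take $w\asymp\eta$. In the convex design $\int b_1d\nu=0$ and $\int b_1^2d\nu\gtrsim\eta^2/M$, so we may take $w\asymp\eta^2$. Proposition 4.2 gives $\mathcal E_{\rm mon}\gtrsim\varepsilon\eta$ and $\mathcal E_{\rm cvx}\gtrsim\varepsilon\eta^2$, as required.

*The upper bound.* We construct a probability model, which serves for both kinds of procedure. Put $R=4\log(1/(\beta\varepsilon))$. Then $R\le4\log(n/\beta)$, and $\varepsilon R$ is small under Assumption 1. Let $p=C_1R^2n^{-1}\log n$ for a large constant $C_1$. If $p>1/2$, then $n\lesssim\log^3(n/\beta)$, and the pilot itself is accurate enough, its error being $O(L)$.

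Otherwise let $\Pi f(\phi)$ be the average of $f$ over the cap $\{\phi':\phi^\intercal\phi'\ge1-\eta'\}$ of $\nu$-mass $p$. Here $\eta'\lesssim p^{2/m}$. The operator $\Pi$ is self-adjoint and preserves $\nu$-integrals. Let $\hat q(\phi)$ be the fraction of observed directions in this cap, divided by $p$. Then $\int\hat q\,d\nu=1$, so

$$\frac{d\tilde Q}{d\hat P}=1+\frac{T\,\mathbf 1\{T\le R\}}d\big(\hat q(\Phi)-1\big)$$

defines a signed measure of mass one.

Write $P_n$ for the empirical measure. We use the Vapnik–Chervonenkis relative deviation inequality (Boucheron *et al.* (2005), Theorem 5.1). For a class of sets of VC dimension $V$, it states that with probability at least $1-\alpha$, every member $B$ satisfies

$$P(B)-P_n(B)\le2\sqrt{P(B)\,\big(V\log(2n+1)+\log(4/\alpha)\big)/n}.$$

Our caps have $V\le d+1$ and probability $p(1+O(\varepsilon))$. So with probability at least $0.99$ we have $\hat q\ge1-1/R$ everywhere, and hence $\tilde Q\ge\hat P/2$. When $\hat q\ge1-1/R$ everywhere we report $C_\beta(\ell,\tilde Q)$, and otherwise we report $C_\beta(\ell,\hat P)$.

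Let $\hat P(\ell>u_0)=4\beta$. On the event above, both $\tilde Q$ and $P$ give $\{\ell>u_0\}$ mass at least $2\beta$, so (7) applies. For $u\ge u_0$, define the convex function

$$Z_u(\boldsymbol y)=E_{\hat P}\big[T\,\mathbf 1\{T\le R\}\,(Tb(\boldsymbol y)-u)^+\big],\qquad\boldsymbol y\in\mathbb R^d.$$

We have $q-1=-d(\lambda-1)+O(\varepsilon^2)$ and $E_{\hat P}[T^2;T>R]\lesssim(\beta\varepsilon)^2$. With (6) and (8), these give, uniformly in $u\ge u_0$,

$$(\tilde Q-P)(\ell-u)^+=\frac1d(P_n-P)\Pi Z_u+\frac1d\int(q-1)(\Pi Z_u-Z_u)\,d\nu+O\big(\varepsilon^2L^2G(u_0)\big).$$

For the first term, write $(\ell-u)^+=\int_u^\infty\mathbf 1\{\ell>y\}dy$ and bound the standard deviation at each $y$, as in Lemma 2.1. The supremum of its absolute value over $u\ge u_0$ then has mean $\lesssim Ln^{-1/2}G(u_0)$.

For the second term, the cap around $\phi$ has barycentre $t\phi$ for some $t\in[1-\eta',1]$. Jensen's inequality gives

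$$\Pi Z_u(\phi)-Z_u(\phi)\ge Z_u(t\phi)-Z_u(\phi)\ge-\eta'E_{\hat P}[T^2;T>u_0].$$

The left side has $\nu$-integral zero, so its $L^1(\nu)$ norm is $\lesssim\eta'L^2G(u_0)$.

Finally, $|q-1|\lesssim\varepsilon$ and $G(u_0)\lesssim L^d\beta$. By (7) and Markov's inequality, the error is

$$\lesssim L^{d+2}\big(n^{-1/2}+\varepsilon^2+\varepsilon\eta'\big).$$

Since $\varepsilon^2\le n^{-1/2}$ and $\eta'\lesssim(n^{-1}\log^3(n/\beta))^{2/m}$, this is the stated bound. ∎

**Conclusion:** The negative mass in the debiased model is essential. Given only a pilot error bound and no smoothness of the loss, no convex or monotone method improves in order on shifting the sample into the tail. Once $n\beta\varepsilon^2\ge1$, that method is SAA. For convex losses and log-concave densities near an elliptical pilot, we have determined the cost of monotonicity up to logarithms in the range of Theorem 3.2. The exact cost of convexity alone in that setting remains open.

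## References

Artzner, Philippe, Delbaen, Freddy, Eber, Jean-Marc, & Heath, David. 1999. Coherent measures of risk. *Mathematical Finance*, **9**(3), 203–228.

Balakrishnan, Sivaraman, Kennedy, Edward H., & Wasserman, Larry. 2023. The fundamental limits of structure-agnostic functional estimation. *arXiv preprint arXiv:2305.04116.*

Bickel, Peter J., & Ritov, Ya'acov. 2003. Nonparametric estimators which can be "plugged-in". *The Annals of Statistics*, **31**(4), 1033–1053.

Boucheron, Stéphane, Bousquet, Olivier, & Lugosi, Gábor. 2005. Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, **9**, 323–375.

Cho, Brian, Mukhin, Yaroslav, Gan, Kyra, & Malenica, Ivana. 2024. Kernel debiased plug-in estimation: simultaneous, automated debiasing without influence functions for many target parameters. *Proceedings of Machine Learning Research*, **235**, 8534–8555.

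de Haan, Laurens, & Sinha, Ashoke Kumar. 1999. Estimating the probability of a rare event. *The Annals of Statistics*, **27**(2), 732–759.

Deo, Anand, & Murthy, Karthyek. 2021. Achieving efficiency in black box simulation of distribution tails with self-structuring importance samplers. *arXiv preprint arXiv:2102.07060.*

OSC. *Overcoming the Sample Complexity Barrier in Risk Analytics with Debiased Learning.* Manuscript.

Rockafellar, R. Tyrrell, & Uryasev, Stanislav. 2000. Optimization of Conditional Value-at-Risk. *Journal of Risk*, **2**, 21–42.

Tsybakov, Alexandre B. 2009. *Introduction to Nonparametric Estimation.* Springer.

van der Laan, Lars, Carone, Marco, & Luedtke, Alex. 2024. Combining T-learning and DR-learning: a framework for oracle-efficient estimation of causal contrasts. *arXiv preprint arXiv:2402.01972.*

van der Laan, Mark J., & Rubin, Daniel. 2006. Targeted maximum likelihood learning. *The International Journal of Biostatistics*, **2**(1).
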